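# Hidden Moving Target Defense Can Eliminate the Stealthy Attack Space of a Lossless AC Power Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) exposes false data injection (FDI) attacks by changing branch susceptances. An MTD is *hidden* if it leaves all active power flows unchanged, so that no redispatch is needed. In the DC model, a hidden MTD can never be complete. In this paper, we prove that this conflict comes from linearization. We use the lossless AC model with fixed voltage magnitudes, no parallel branches, a meter on every active flow, and an attack that is constant over the $T$ stages of the defense. For any placement of devices that a hidden MTD can use, almost every operating point and almost every hidden MTD, we determine the dimension of the first-order stealthy attack space. It equals the smallest dimension that an *unrestricted* MTD achieves in the DC model. If all branches are equipped, it is zero exactly when some $T+1$ spanning trees have no common branch. Moreover, when it is zero, only finitely many attacks of arbitrary size remain stealthy, and one more stage removes all those that preserve the flow directions. Finally, for fully equipped grids with short cycles and separated, moderate angles, we give an explicit hidden schedule whose noise guarantee does not depend on the number of buses.

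## I. Introduction

State estimation relies on bad data detection (BDD) to reject corrupted measurements. An attacker who knows the branch parameters can forge measurements that pass this test [1]. MTD makes that knowledge obsolete by changing susceptances with distributed flexible AC transmission system (D-FACTS) devices.

Zhang *et al.* [2] measured an MTD by the dimension of its stealthy attack space, and called it complete when this dimension is zero. For the DC model with $n+1$ buses and $l$ branches, they obtained necessary conditions for completeness, including $l\ge 2n$. They also studied the generation cost that MTD adds. Wang *et al.* [3] showed that several consecutive perturbations achieve completeness on any bridgeless grid. Xu *et al.* [4] carried completeness over to the Jacobian of the AC active flows.

The cost disappears if the perturbation leaves the flows unchanged. Tian *et al.* [5] introduced such hidden MTD and proved that it is always incomplete in the DC model. Later works studied its behavior under changing loads [6], device placement [7], its maximum detection capability over several stages [8], and approximate residuals in the AC model [9]. Hiddenness, effectiveness and cost are now regarded as goals that must be traded against each other [10].

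In this paper, we ask how much detection capability hiddenness really costs. The DC obstruction is that a multiple of the true flow vector fits both the old and the new model. This uses the homogeneity of the DC flow law, which the sine law lacks. Dense parts of the grid contribute further obstructions of the same kind, and their number can grow linearly with $n$. We show that the sine law removes all of them. Under the model of Section II, the contributions are as follows:

- First, for every usable device placement and every number of stages, we prove that a generic hidden MTD at a generic operating point attains the optimal dimension of unrestricted DC MTD. This gives a necessary and sufficient condition for first-order completeness with no added generation cost.
- Second, we treat attacks of arbitrary size in the nonlinear equations. Under the same condition, only finitely many survive. After one more stage, every surviving nonzero attack must erase or reverse a reported flow.
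- Finally, we give an explicit schedule with a size-independent noise bound, for fully equipped grids with short cycles and separated, moderate angles.

The closest mathematical work is in rigidity theory. The DC version of our equations describes parallel redrawings of a graph [11]. For one infinitesimal perturbation of a fully equipped grid, the AC version becomes the rigidity matrix of a framework on a cylinder. That special case of Theorem IV.2 can therefore be deduced from the theorem of Nixon, Owen and Power [12]. Our proof is independent of theirs and covers all numbers of stages and all usable placements. The idea of reading such matrices as Jacobians of coordinatewise products is also taken from that literature; see [13].

Section II gives the models and Section III states the problem. Section IV presents the results, Section V gives examples, and Section VI concludes. All proofs are in the Appendices.

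## II. System Model and Threat Model

### A. System model

The grid is a connected simple graph with a set $\mathcal N$ of $n+1$ buses and a set $\mathcal L$ of $l$ oriented branches. Parallel circuits are merged into one branch. Angle vectors are taken modulo a common shift, so they form $\mathbb R^n$. For a branch $e=(i,j)$ we write $x_e=x_i-x_j$, and $\mathbf A$ is the matrix of $x\mapsto(x_e)_e$.

We use the lossless AC model with fixed voltage magnitudes:
$$f_e=b_e\sin x_e,\qquad x\in\mathcal O=\{x:\ |x_e|<\pi/2\text{ for all }e\}.$$
Here $b_e>0$ is the susceptance magnitude times the two voltage magnitudes. The injections determine at most one state in $\mathcal O$, because $-\sum_e b_e\cos x_e$ is strictly convex there. The DC model replaces $\sin x_e$ by $x_e$.

Every active branch flow is metered, except in Corollary IV.4. Injections are sums of flows, so metering them adds no test that involves $b$. The measurement Jacobian is $\mathbf H=\operatorname{diag}(b_e\cos x_e)\mathbf A$.

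### B. Threat model

Stage $0$ is the configuration known to the attacker, and stages $1,\dots,T$ are the perturbed configurations. The attacker adds one vector $a\in\mathbb R^l$ to the flow readings. As in [2], the attack is consistent with stage $0$. As in [3], it persists through all stages. Measurements are noiseless, except in Theorem IV.6.

## III. Problem Statement

### A. Hidden MTD

Let $\mathcal F\subseteq\mathcal L$ be the branches equipped with D-FACTS devices. An MTD chooses $b^1,\dots,b^T$ that agree with $b^0$ outside $\mathcal F$. Let $x^t$, $f^t$ and $\mathbf H^t$ be the state, flows and Jacobian at stage $t$. The MTD is *hidden* if $f^t=f^0=:f$ for all $t$. It then changes no injection, active branch loading or generation cost. We assume $f_e\ne0$ for all $e$.

Call the components of $(\mathcal N,\mathcal L\setminus\mathcal F)$ *zones*. Under a hidden MTD, $x^t-x^0$ is constant on each zone. A device whose branch has both ends in one zone must therefore stay idle. We discard such devices, and assume from now on that **every equipped branch joins two different zones**. This holds in particular when $\mathcal F=\mathcal L$. The *zone graph* has the zones as vertices and $\mathcal F$ as edges.

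Let $\mathcal W$ be the space of angle vectors that are constant on each zone, and let
$$\mathcal P=\{(x^0,\dots,x^T):\ x^t-x^0\in\mathcal W\text{ for all }t\}.$$
Hidden MTDs correspond exactly to the points $x\in\mathcal P\cap\mathcal O^{T+1}$ with $x^t_ex^0_e>0$ for all $e,t$. The device settings are
$$b^t_e=f_e/\sin x^t_e. \tag{1}$$
"Almost every" refers to Lebesgue measure on this open subset of $\mathcal P$. Thus, at almost every operating point, the defender may draw each $x^t-x^0$ uniformly from an arbitrarily small ball of $\mathcal W$.

### B. Stealthy attacks

**Definition III.1.** The *stealthy attack space* is $\mathcal A_s=\bigcap_{t=0}^T\operatorname{col}(\mathbf H^t)$. The MTD is *first-order complete* if $\mathcal A_s=\{0\}$.

This is the definition of [2], [3] applied to the Jacobians, as in [4]. For attacks of arbitrary size we use the exact equations.

**Definition III.2.** The *stealthy attack set* $\mathcal Z$ consists of all $a$ for which there are $y^0,\dots,y^T\in\mathcal O$ with $f^t_e+a_e=b^t_e\sin y^t_e$ for all $e,t$.

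Every hidden MTD has $\{0,-f,-2f\}\subseteq\mathcal Z$. The last two attacks report no flow at all and reverse every flow, respectively. Our problem is to determine how small a hidden MTD can make $\mathcal A_s$ and $\mathcal Z$.

## IV. Analysis of Hidden MTD to Thwart FDI Attacks

### A. The dimension of the stealthy attack space

For $\mathcal S\subseteq\mathcal L$, let $\kappa(\mathcal S)$ be the number of components of $(\mathcal N,\mathcal S)$ minus one. Define
$$\delta_T=\max_{\mathcal S\subseteq\mathcal F}\Big\{\kappa(\mathcal S)+T\,\kappa\big(\mathcal S\cup(\mathcal L\setminus\mathcal F)\big)-T\,|\mathcal F\setminus\mathcal S|\Big\}. \tag{2}$$

**Proposition IV.1.** *We have $\dim\mathcal A_s\ge\delta_T$ for every MTD in the DC model and every hidden MTD in the AC model. If $\mathcal F=\mathcal L$, this holds for every MTD in the AC model.*

*Proof.* See Appendix A.

Our main result is that hidden MTD attains this bound.

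**Theorem IV.2.** *In the lossless AC model, for every $T\ge1$, almost every operating point and almost every hidden MTD,*
$$\dim\mathcal A_s=\delta_T .$$
*This is also the minimum over all $T$-stage MTDs on $\mathcal F$, hidden or not, in the DC model.*

*Proof.* See Appendix B.

A hidden stage has only $\dim\mathcal W\le n$ free parameters, whereas an unrestricted stage has $|\mathcal F|$. The theorem says that the missing parameters are not needed. The proof uses a symmetry that the DC model lacks. Shifting one bus angle by $\pi/2$ in all stages inverts the relevant ratios on the branches at that bus, and this allows the branches to be separated one at a time.

**Remark IV.1.** The theorem also applies when the injections are prescribed, for example with zero-injection buses. Wherever all flows are nonzero, (1) is a local right inverse of the map $b^0\mapsto x^0$. This map is then a submersion, so almost every such $b^0$ avoids the exceptional operating points.

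### B. Analysis of completeness

At almost every operating point, a first-order complete hidden MTD exists if and only if $\delta_T=0$. This condition depends only on the graph and the placement.

**Corollary IV.3.**

1. *We have $\delta_T=0$ for some $T$ if and only if the grid has no bridge and $\mathcal F$ connects all buses.*
2. *If $\mathcal F=\mathcal L$, then $\delta_T$ is the smallest number of branches common to $T+1$ spanning trees. In particular, $\delta_1=0$ if and only if there are two edge-disjoint spanning trees. One stage suffices on a 4-edge-connected grid, and two suffice on a 3-edge-connected grid.*

*Proof.* See Appendix C.

The first condition is the one found in [3] for unrestricted MTD in the DC model. For a single stage, we can also drop the assumption of full metering.

**Corollary IV.4.** *Let $T=1$ and $\mathcal F=\mathcal L$. Let $\mathbf M$ map the branch flows to the readings of any set of flow and injection meters. For almost every $b^0$, operating point and hidden MTD, the security factor $\operatorname{rank}[\mathbf{MH}^0\ \ \mathbf{MH}^1]$ equals the maximum of $\operatorname{rank}[\mathbf{MDA}\ \ \mathbf{MD}'\mathbf A]$ over all positive diagonal matrices $\mathbf D,\mathbf D'$.*

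*Proof.* See Appendix C.

### C. Attacks of arbitrary size

Let $r_e=(f_e+a_e)/f_e$ be the ratio of the reported flow to the true flow.

**Theorem IV.5.** *The following hold for almost every operating point and almost every hidden MTD.*

1. *$\mathcal Z$ is finite if and only if $\delta_T=0$.*
2. *Suppose $T\ge2$ and $\delta_{T-1}=0$. Then every $a\in\mathcal Z$ has $r_e\in\{0,1,-1\}$ on $\mathcal F$, with $r_e$ constant along each cycle of the zone graph. The only $a\in\mathcal Z$ with all $r_e>0$ is $a=0$. If the zone graph has no cut vertex, then $\mathcal Z=\{0,-f,-2f\}$.*

*Proof.* See Appendix D.

For example, on a fully equipped 3-connected grid, three generic hidden stages leave only the two unavoidable attacks. This holds even if the attacker knows all the settings, provided that the attack stays constant.

### D. Guidance on the construction of a hidden MTD

With more stages, genericity can be replaced by explicit conditions, and noise can be allowed.

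**Theorem IV.6.** *Let $\mathcal F=\mathcal L$. Suppose that every bus has degree at most $\Delta$ and every branch lies on a cycle of length at most $L$. Suppose that $|x^0_e|\le\pi/4$ for all $e$, and that $|x^0_i-x^0_j|\ge\alpha$ whenever $i$ and $j$ are at distance one or two. Let $0<u<\alpha$.*

*There is an explicit hidden MTD with $T\le4\Delta L$ and $|x^t_e-x^0_e|\le u$ that has the following property. Let $0\le\varepsilon\le1/4$, and suppose that at every stage $t=0,\dots,T$ some estimate $y^t$ satisfies*
$$|y^t_e|\le\pi/4,\qquad |f_e+a_e-b^t_e\sin y^t_e|\le\varepsilon b^t_e\qquad\text{for all }e.$$
*Then, on every branch,*
$$\min\{r_e^2,\ |r_e^2-1|\}\le\frac{468\,L\,\varepsilon}{\sin^2u\,\sin^4\alpha}.$$

*Proof.* See Appendix E.

Here $\varepsilon$ covers both the meter noise and the BDD tolerance. The schedule colors the buses and shifts the angles of each color class by $+u$ and by $-u$. The constant is large, but it does not grow with the grid. No such bound holds in the DC model, where every constant $r$ gives zero residual.

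### E. Discussion

The gain over the DC model is a nonlinear effect, so it is weak at light load. Indeed,
$$(\mathbf H^tx^t)_e=f_e\,x^t_e\cot x^t_e=f_e\big(1-(x^t_e)^2/3+\cdots\big).$$
A small rescaling of all flows therefore produces a residual that, relative to the attack, is at most of second order in the branch angles.

Hiddenness here refers to active power. The settings (1) do change reactive flows, and on resistive branches they would change the losses. We do not treat either effect. We also leave open when the extra stage in Theorem IV.5 can be omitted.

## V. Illustrative Examples

**The 4-bus system with six branches** [2]. Take
$$\tan x^0=(0,\tfrac14,\tfrac12,1),\qquad \tan x^1=(0,\tfrac29,\tfrac12,\tfrac9{10}).$$
All perturbation ratios given by (1) lie in $[0.8,1.2]$. The ratios $\tau_e=\tan x^1_e/\tan x^0_e$ are
$$\tau_{12}=\tfrac89,\quad\tau_{13}=1,\quad\tau_{14}=\tfrac9{10},\quad\tau_{23}=\tfrac98,\quad\tau_{34}=\tfrac{24}{29},\quad\tau_{24}=\tfrac{305}{324}.$$
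By (3) in Appendix A, $\mathcal A_s\ne\{0\}$ exactly when
$$(\tau_{12}-\tau_{23})(\tau_{13}-\tau_{34})(\tau_{14}-\tau_{24})=(\tau_{13}-\tau_{23})(\tau_{14}-\tau_{34})(\tau_{12}-\tau_{24}).$$
The two sides are about $1.68\times10^{-3}$ and $4.75\times10^{-4}$. This MTD is therefore both hidden and first-order complete.

**A linear gap between the models.** Arrange $k\ge3$ copies of this system in a ring, with consecutive copies sharing one bus, so that $n=3k-1$. Equip all branches and let $T=1$. In the DC model, a hidden MTD has $\mathbf H^0x^0=\mathbf H^1x^1$, so each copy contributes at most five to $\operatorname{rank}[\mathbf H^0\ \mathbf H^1]$. Hence $\dim\mathcal A_s\ge2n-5k=k-2$. Each copy splits into two spanning trees, so in the AC model the dimension is generically zero.

**The IEEE 14-bus system.** Equip all branches. Removing any one of the following sets leaves the grid connected:

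- 1–2, 2–3, 2–4, 4–7, 6–12, 9–10, 9–14;
- 1–5, 2–5, 3–4, 7–9, 10–11, 12–13, 13–14;
- 4–5, 4–9, 5–6, 6–11, 6–13.

These sets cover every branch except the bridge 7–8. Corollary IV.3 gives $\delta_1=6$ and $\delta_2=1$. One generic hidden stage thus matches the optimum reported in [2], and two leave only the attack on bus 8 in $\mathcal A_s$.

## VI. Conclusion

We determined the generic stealthy attack dimension of hidden MTD on flow-metered lossless AC grids. It equals the optimum of unrestricted DC MTD on the same usable devices. Hiddenness, zero added generation cost and first-order completeness can therefore hold together, under a condition that depends only on the graph and the placement. One further stage excludes every nonzero constant attack that preserves the flow directions.

## Appendix A

*Proof of Proposition IV.1.* In each case, $\mathbf H^t=\operatorname{diag}(w^t)\mathbf A$ with $w^t_e>0$, and $w^t_e=w^0_e$ outside $\mathcal F$. Put $\lambda^t_e=w^0_e/w^t_e$. Each $a\in\mathcal A_s$ has a unique representation $a=\mathbf H^tc^t$ for every $t$. So $\mathcal A_s$ is isomorphic to
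$$\mathcal K(\lambda)=\{c\in\mathcal P:\ c^t_e=\lambda^t_e\,c^0_e\ \text{ for }e\in\mathcal F,\ 1\le t\le T\}. \tag{3}$$
For $\mathcal S\subseteq\mathcal F$, let
$$\mathcal P_{\mathcal S}=\{c\in\mathcal P:\ c^t_e=0\text{ for all }e\in\mathcal S\text{ and all }t\}.$$
Choosing $c^0$ and the differences $c^t-c^0$ independently gives
$$\dim\mathcal P_{\mathcal S}=\kappa(\mathcal S)+T\kappa\big(\mathcal S\cup(\mathcal L\setminus\mathcal F)\big).$$
On $\mathcal P_{\mathcal S}$, only $T|\mathcal F\setminus\mathcal S|$ of the equations in (3) remain. This proves the bound. ∎

## Appendix B

*Proof of Theorem IV.2.* For a hidden MTD, (1) gives $w^t_e=f_e\cot x^t_e$. So $\lambda^t_e$ equals
$$\tau^t_e(x)=\tan x^t_e/\tan x^0_e .$$
Let $\mathbb K$ be the fraction field of the real-analytic functions on $\mathcal P$. Let $\mathcal K\subseteq\mathcal P\otimes\mathbb K$ be the solution space of (3) with $\lambda=\tau$, and let $d$ be its dimension over $\mathbb K$. Outside the zero set of a nonzero analytic function, $\dim\mathcal K(\tau(x))=d$. By Proposition IV.1, it suffices to show $d\le\delta_T$.

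Let $\mathcal S$ be the set of $e\in\mathcal F$ such that $c^0_e=0$ for all $c\in\mathcal K$, and put $\mathcal R=\mathcal F\setminus\mathcal S$. By (3), $\mathcal K\subseteq\mathcal P_{\mathcal S}\otimes\mathbb K$. If $\mathcal R$ is empty, then $d\le\dim\mathcal P_{\mathcal S}\le\delta_T$.

Otherwise, since $\mathbb K$ is infinite, some $\hat c\in\mathcal K$ has $\hat c^0_e\neq0$ for all $e\in\mathcal R$. Then $\hat c^t_e=\tau^t_e\hat c^0_e\ne0$ as well. Hence
$$\rho^t_e(c)=c^t_e/c^0_e\qquad(e\in\mathcal R,\ 1\le t\le T)$$
are well-defined nonzero rational functions on $\mathcal P_{\mathcal S}$.

Consider real Laurent polynomials $q$ in variables $\lambda^t_e$, for $e\in\mathcal R$ and $1\le t\le T$. Let $I$ be the ideal of those with $q(\tau)=0$ in $\mathbb K$. It is prime, being the kernel of a homomorphism into a field. We show that $I=0$.

**Step 1: $q\in I$ if and only if $q(\rho)=0$ on $\mathcal P_{\mathcal S}$.** If $q(\rho)=0$, substitute $c=\hat c$. Since $\rho(\hat c)=\tau$, we get $q(\tau)=0$.

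Conversely, let $q\in I$. Take any $c\in\mathcal P_{\mathcal S}$ with $c^t_e\ne0$ for all $e\in\mathcal R$ and all $t$. Then $q(\tau(sc))=0$ for small $s\neq0$, and $\tau^t_e(sc)\to\rho^t_e(c)$ as $s\to0$. So $q(\rho(c))=0$.

**Step 2: $I$ is invariant under inversions.** For a set $U$ of buses, let $\mathcal R_U$ be the branches of $\mathcal R$ with exactly one end in $U$. Add $\pi/2$ to $x^t_i$ for all $i\in U$ and all $t=0,\dots,T$. This translation preserves $\mathcal P$. It replaces $\tau^t_e$ by $1/\tau^t_e$ for $e\in\mathcal R_U$, and fixes $\tau^t_e$ for the other $e\in\mathcal R$. Hence $I$ is preserved by the automorphism $\iota_U$ that inverts the variables $\lambda^t_e$ with $e\in\mathcal R_U$.

**Step 3: $I$ is invariant under a derivation.** Fix $t\geq1$. Replacing $c^t$ by $c^t+s(c^t-c^0)$ maps $\mathcal P_{\mathcal S}$ into itself. It replaces $\rho^t_e$ by $\rho^t_e+s(\rho^t_e-1)$ and leaves the other stages unchanged. Differentiating $q(\rho)=0$ at $s=0$ and using Step 1, we find that $I$ is preserved by
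$$D=\sum_{e\in\mathcal R}(\lambda^t_e-1)\,\partial^t_e,\qquad \partial^t_e=\partial/\partial\lambda^t_e .$$

**Step 4: $I=0$.** Conjugation by $\lambda\mapsto1/\lambda$ turns $(\lambda-1)\partial$ into $\lambda(\lambda-1)\partial$. So $I$ is preserved by
$$E_U=\iota_UD\iota_U-D=\sum_{e\in\mathcal R_U}(\lambda^t_e-1)^2\,\partial^t_e .$$
Let $e=(i,j)\in\mathcal R$. It is the only branch between $i$ and $j$, so
$$E_{\{i\}}+E_{\{j\}}-E_{\{i,j\}}=2(\lambda^t_e-1)^2\,\partial^t_e .$$
Since $e$ joins different zones, $x^t_e$ and $x^0_e$ vary independently on $\mathcal P$. Thus $\lambda^t_e-1\notin I$. Because $I$ is prime, $\partial^t_eI\subseteq I$. This holds for all $e\in\mathcal R$ and all $t\geq1$.

If $I\ne0$, it contains a nonzero ordinary polynomial of least degree. This polynomial is not constant, so one of its partial derivatives is a nonzero element of $I$ of smaller degree. This contradiction gives $I=0$.

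**Step 5: the rank.** By Steps 1 and 4, the $T|\mathcal R|$ functions $\rho^t_e$ are algebraically independent. By the Jacobian criterion in characteristic zero, their differentials are linearly independent at some $v\in\mathcal P_{\mathcal S}$. These differentials are
$$c\mapsto\big(c^t_e-\rho^t_e(v)\,c^0_e\big)/v^0_e .$$
Consider the matrix of the forms $c^t_e-\lambda^t_ec^0_e$ on $\mathcal P_{\mathcal S}$, for $e\in\mathcal R$ and $1\le t\le T$. It has full row rank at $\lambda=\rho(v)$, so one of its minors of order $T|\mathcal R|$ is a nonzero polynomial in $\lambda$. Since $I=0$, this minor remains nonzero at $\lambda=\tau$. The kernel there is $\mathcal K$, and therefore
$$d=\dim\mathcal P_{\mathcal S}-T|\mathcal R|\le\delta_T .$$

Finally, take a hidden MTD $x$ that attains $\delta_T$. The DC settings $b^t_e=b^0_e/\tau^t_e(x)$ give the same system (3). Together with Proposition IV.1, this shows that $\delta_T$ is the DC minimum. ∎

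## Appendix C

*Proof of Corollary IV.3.* (1) Suppose $\delta_T=0$. Taking $\mathcal S=\mathcal F$ in (2) shows that $\mathcal F$ connects all buses. A bridge $e$ would then lie in $\mathcal F$, and $\mathcal S=\mathcal F\setminus\{e\}$ would give the value $1$.

Conversely, suppose that both conditions hold. The set $\mathcal S=\mathcal F$ gives $0$. For any other $\mathcal S$, the absence of bridges gives
$$|\mathcal F\setminus\mathcal S|\ge\kappa\big(\mathcal S\cup(\mathcal L\setminus\mathcal F)\big)+1 .$$
The value in (2) is then at most $n-T$. Hence $\delta_n=0$.

(2) We use the matroid union theorem [14, Ch. 42]. In a matroid on $\mathcal L$ with rank function $\operatorname{rk}$, the largest union of $T+1$ bases has size
$$\min_{\mathcal S\subseteq\mathcal L}\{|\mathcal S|+(T+1)\operatorname{rk}(\mathcal L\setminus\mathcal S)\}.$$
The complements of spanning trees are the bases of a matroid with $\operatorname{rk}(\mathcal L\setminus\mathcal S)=|\mathcal L\setminus\mathcal S|-\kappa(\mathcal S)$. So the smallest intersection of $T+1$ spanning trees has size
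$$\max_{\mathcal S}\{(T+1)\kappa(\mathcal S)-T|\mathcal L\setminus\mathcal S|\}=\delta_T .$$
In a $k$-edge-connected grid, $|\mathcal L\setminus\mathcal S|\ge k(\kappa(\mathcal S)+1)/2$ whenever $\kappa(\mathcal S)>0$. This gives $\delta_T=0$ for $(k,T)=(4,1)$ and $(3,2)$. ∎

*Proof of Corollary IV.4.* Let $\mathbf D,\mathbf D'$ attain the maximum rank $m$. By the Cauchy–Binet formula, some set $\mathcal J$ of $m$ branches indexes independent columns of $\mathbf M$ and independent rows of $[\mathbf{DA}\ \ \mathbf D'\mathbf A]$.

Apply Theorem IV.2 to each component of $(\mathcal N,\mathcal J)$. It shows that, for almost every $x$, the rows $\mathcal J$ of
$$\mathbf C=[\operatorname{diag}(\cot x^0_e)\mathbf A\ \ \ \operatorname{diag}(\cot x^1_e)\mathbf A]$$
are independent. Now $[\mathbf{MH}^0\ \ \mathbf{MH}^1]=\mathbf M\operatorname{diag}(f)\mathbf C$. By Cauchy–Binet again, some minor of order $m$ is a polynomial in $f$ in which $\prod_{e\in\mathcal J}f_e$ has a nonzero coefficient. Since $f_e=b^0_e\sin x^0_e$, this minor is nonzero for almost every $b^0$. ∎

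## Appendix D

*Proof of Theorem IV.5.* (1) Put $\beta^t_e(x)=\sin x^t_e/\sin x^0_e$. The elements of $\mathcal Z$ correspond bijectively to the solutions $y\in\mathcal P\cap\mathcal O^{T+1}$ of
$$\sin y^t_e=\beta^t_e(x)\sin y^0_e\qquad(e\in\mathcal F,\ 1\le t\le T). \tag{4}$$
The differential of $\log\beta^t_e$ at $x$ is $c\mapsto c^t_e\cot x^t_e-c^0_e\cot x^0_e$. So the kernel of $d\beta(x)$ is $\mathcal K(\tau(x))$, which has dimension $\delta_T$ on an open set of full measure. If $\delta_T>0$, the constant rank theorem gives infinitely many solutions near $y=x$.

Let $\delta_T=0$. Choose a set $B$ of $\dim\mathcal P$ pairs $(e,t)$ such that $d\beta_B$ is invertible at one point, and hence almost everywhere. For $\mathcal S\subseteq\mathcal F$, let $B_{\mathcal S}$ consist of the pairs in $B$ with $e\notin\mathcal S$. The differentials with $e\in\mathcal S$ vanish on $\mathcal P_{\mathcal S}$, so $|B_{\mathcal S}|\ge\dim\mathcal P_{\mathcal S}$.

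Every solution of (4) lies in one of the sets
$$\mathcal U_{\mathcal S}=\{y\in\mathcal P_{\mathcal S}\cap\mathcal O^{T+1}:\ y^0_e\ne0\text{ for }e\in\mathcal F\setminus\mathcal S\},$$
and there it satisfies $\beta_{B_{\mathcal S}}(y)=\beta_{B_{\mathcal S}}(x)$. If $B_{\mathcal S}$ is empty, then $\mathcal P_{\mathcal S}=\{0\}$. Otherwise, the critical values of $\beta_{B_{\mathcal S}}$ restricted to $\mathcal U_{\mathcal S}$ form a null set by Sard's theorem. On $\mathcal P$, the map $\beta_{B_{\mathcal S}}$ is a submersion almost everywhere, so almost every $x$ is mapped outside that null set.

For such $x$, the fiber in $\mathcal U_{\mathcal S}$ is empty or discrete. It is also bounded and semianalytic, so it has finitely many connected components [15, Sec. 2]. Hence it is finite.

(2) Fix $x^0,\dots,x^{T-1}$ such that these stages leave a finite stealthy set $\mathcal Z'$, and such that $x^0_e\ne\pm x^0_{e'}$ for distinct branches $e,e'$. By part (1), this excludes only a null set. It suffices to prove the claim for each $a\in\mathcal Z'$ that survives stage $T$ for a positive-measure set of $w=x^T-x^0\in\mathcal W$.

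Put $h_e(s)=\arcsin(r_e\sin s)$. Survival requires that $w$ lie in
$$\mathcal V=\{w\in\mathcal W:\ x^0+w\in\mathcal O,\ \ |r_e\sin(x^0_e+w_e)|<1\text{ for all }e\}$$
and that the signed sum of $h_e(x^0_e+w_e)$ vanish around every cycle (cf. [16]). The set $\mathcal V$ is a convex open neighborhood of $0$, and the sums are analytic on it. They therefore vanish on all of $\mathcal V$.

Let $e\neq e'$ lie on a cycle of the zone graph, possibly of length two. Complete it to a cycle of the grid by paths inside the zones, and orient the branches along it. Shifting the zones on one of the two arcs between $e$ and $e'$ shows that
$$h_e(x^0_e+s)+h_{e'}(x^0_{e'}-s)=\gamma \tag{5}$$
is constant for small $s$.

Define $\Phi(X,Y,\gamma)=X^2+Y^2+2XY\cos\gamma-\sin^2\gamma$. The addition formulas give
$$\Phi(\sin\xi,\ \sin\xi',\ \xi+\xi')=0. \tag{6}$$
Write $r=r_e$, $r'=r_{e'}$ and $\sigma=x^0_e+x^0_{e'}$, so that $\sin\sigma\ne0$. Put
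$$X=\sin(x^0_e+s),\qquad Y=\sin(x^0_{e'}-s),\qquad k=\sin^2\gamma/\sin^2\sigma .$$
Subtracting $k\,\Phi(X,Y,\sigma)=0$ from $p(s):=\Phi(rX,r'Y,\gamma)$ gives
$$p(s)=(r^2-k)X^2+(r'^2-k)Y^2+2(rr'\cos\gamma-k\cos\sigma)XY. \tag{7}$$
By (5) and (6), $p(s)=0$ for small $s$. Since $X/Y$ is not constant, all three coefficients in (7) vanish.

If $k=0$, then $r=r'=0$. Otherwise $\cos^2\gamma=\cos^2\sigma$, so $k=1$ and $r,r'\in\{1,-1\}$. In that case $h_e(s)=rs$ and $h_{e'}(s)=r's$, and (5) forces $r=r'$.

By Corollary IV.3, every equipped branch lies on a cycle of the zone graph, and $\mathcal F$ connects all buses. The first fact gives $r_e\in\{0,1,-1\}$ throughout $\mathcal F$. If $r_e$ has one value $r$ on all of $\mathcal F$, the second gives $y^0=rx^0$ and hence $f+a=rf$. This happens if all $r_e>0$. It also happens if the zone graph has no cut vertex, since any two of its edges then share a cycle. ∎

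## Appendix E

*Proof of Theorem IV.6.* For each branch $e$, choose a cycle $C_e$ of length at most $L$ through $e$, and an end $v_e$ of $e$. Draw an arc from $v_e$ to every other bus of $C_e$. All out-degrees are at most $\Delta(L-1)$, so the underlying graph is $2\Delta(L-1)$-degenerate. Color it greedily with at most $2\Delta L$ colors.

For each color, use two stages that shift the angles of its buses by $+u$ and by $-u$. Since $u<\alpha\le\pi/4$, equation (1) defines a hidden MTD.

Fix $e$, orient $C_e$, and let $e'$ be its other branch at $v_e$. Consider stage $0$ and the two stages of the color of $v_e$. The true angles on $e$ and $e'$ are $x^0_e+s$ and $x^0_{e'}-s$, with $s\in\{0,u,-u\}$. On each other branch of $C_e$, the true angle is unchanged. There the sine of the estimate differs from its stage-$0$ value by at most $2\varepsilon$, so the estimate differs by at most $3\varepsilon$. Hence $y^t_e+y^t_{e'}$ is within $3(L-2)\varepsilon$ of $\gamma:=y^0_e+y^0_{e'}$.

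Define $\sigma,k,X,Y$ and $p$ as in Appendix D. We have $\alpha\le|\sigma|\le\pi/2$ and $|\gamma|\le\pi/2$. At the three stages, $rX$ and $r'Y$ are within $\varepsilon$ of $\sin y^t_e$ and $\sin y^t_{e'}$, and all four numbers lie in $[-1,1]$. On that range, the partial derivatives of $\Phi$ are bounded by $4$, $4$ and $3$. So (6) gives
$$|p(s)|\le8\varepsilon+9(L-2)\varepsilon\le9L\varepsilon\qquad(s=0,\pm u).$$
Write $p(s)=p(0)+p_1(\cos2s-1)+p_2\sin2s$. The three bounds imply $|p_1|,|p_2|\le9L\varepsilon/\sin^2u$. Therefore, for all real $s$,
$$|p(s)|\le\zeta\sin^2\sigma,\qquad \zeta:=\frac{36L\varepsilon}{\sin^2u\,\sin^2\sigma}.$$
Evaluate (7) where $Y=0$, where $X=0$, and where $X=-Y=\cos(\sigma/2)$. Since $\cos^2(\sigma/2)\ge1/2$, we obtain
$$|r^2-k|\le\zeta,\qquad|r'^2-k|\le\zeta,\qquad|rr'\cos\gamma-k\cos\sigma|\le2\zeta .$$
The first two bounds give $\big||rr'|-k\big|\le\zeta$. Both cosines are nonnegative, so the third gives $k|\cos\gamma-\cos\sigma|\le3\zeta$. Multiplying by $\cos\gamma+\cos\sigma\le2$ yields
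$$k\,|1-k|\sin^2\sigma\le6\zeta .$$
One of $k$ and $|1-k|$ is at least $1/2$, so the other is at most $12\zeta/\sin^2\sigma$. Thus $r^2$ is within $13\zeta/\sin^2\sigma$ of $\{0,1\}$. Since $\sin^2\sigma\ge\sin^2\alpha$, the stated bound follows. ∎
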